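# Weighted Rectangle Packing with Large Resources: The Optimal Rate for Random-Order Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rectangles with arbitrary positive weights and side lengths at most 1 are to be packed into a $1\times b$ container so as to maximize the packed weight. Fishkin, Gerber and Jansen obtained a $(1-\varepsilon)$-approximation for $b\ge1/\varepsilon^4$, offline and in polynomial time for fixed $\varepsilon$. We show that $b\ge(600/\varepsilon)^2$ suffices for the same guarantee in expectation, even if each rectangle must be placed or rejected irrevocably when it arrives. We assume that the arrival order is uniformly random and that the number of rectangles is known. The algorithm is randomized, and its running time is a polynomial that does not depend on $\varepsilon$. No online algorithm improves the order $1/\varepsilon^2$. If each item offers at most $r$ alternative rectangles, with $r$ known, the ratio is $1-600\sqrt{r/b}$. This covers rotations by $90^\circ$. As an application, in the same model we pack into $k$ identical bins with a ratio that tends to $1/1.691\ldots$ as $k/r$ grows.

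**Keywords:** Rectangle packing, online algorithms, random order, approximation algorithms

## Introduction

We consider a container $[0,1]\times[0,b]$ and a list $L$ of $n$ *requests*. A request is a set of at most $r$ rectangles. A rectangle $R$ has width $a_R\in(0,1]$, height $h_R\in(0,1]$ and weight $w_R>0$, all rational. A *packing* chooses at most one rectangle from each request and translates the chosen rectangles into the container with disjoint interiors. The largest weight of a packing is denoted by $\mathrm{OPT}$. For $r=1$ this is the problem of [Fishkin et al., 2004]. Rotations by $90^\circ$ are modeled with $r=2$.

In the *random-order* version, the algorithm knows only $n$, $r$ and $b$ at the start. An adversary fixes $L$, and the requests arrive in uniformly random order. On each arrival the algorithm either rejects the request or places one of its rectangles. Nothing is ever moved or removed.

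**Related results.** For containers of arbitrary size and $r=1$, a $(2+\varepsilon)$-approximation was given in [Jansen and Zhang, 2004] and a $(17/9+\varepsilon)$-approximation in [Gálvez et al., 2017]. For recent work on rotations see [Kar et al., 2026].

The main theorem of [Fishkin et al., 2004] gives weight $(1-\varepsilon)\mathrm{OPT}$ for $r=1$, $\varepsilon<2^{-10}$ and $b\ge1/\varepsilon^4$. The exponent of its running time grows with $1/\varepsilon$. The same authors later reached time polynomial in $n$ and $1/\varepsilon$ for $b=\Omega(1/\varepsilon^3)$ [Fishkin et al., 2005]. These schemes build on the strip packing algorithm of [Kenyon and Rémila, 2000]. Its additive term was lowered to $O(\varepsilon^{-1}\log\varepsilon^{-1})$ in [Bougeret et al., 2011; Sviridenko, 2012], which corresponds to heights of order $\varepsilon^{-2}\log\varepsilon^{-1}$. The resource augmentation scheme of [Jansen and Solis-Oba, 2009], followed by the removal of a light horizontal strip, handles $b=\Omega(1/\varepsilon)$, but not in time polynomial in $1/\varepsilon$. All these algorithms are offline.

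In random order, unit squares give the $k$-secretary problem with $k=\lfloor b\rfloor$, whose optimal ratio is $1-\Theta(1/\sqrt k)$ [Kleinberg, 2005]. Ratios close to 1 are also known for packing linear programs in which every capacity is large compared with every demand [Agrawal et al., 2014; Kesselheim et al., 2014]. Those results choose items but do not position them, and our rectangles may be as wide as the container. For multiple knapsack with at least two bins and unrestricted item sizes there is a $5.29$-competitive algorithm [Naori and Raz, 2019]. For one-dimensional bin packing without weights, additive error $O(\sqrt n)$ is obtained in [Liu and Li, 2021] and ratio 1 in [arXiv:2612.34286]. We know of no earlier ratio tending to 1 for weighted rectangles.

**Our results.** We give a randomized polynomial-time algorithm for the random-order version whose expected weight is at least
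$$\bigl(1-600\sqrt{r/b}\,\bigr)\,\mathrm{OPT}$$
(Theorem 13). Thus the resource requirement of Fishkin et al. drops to $O(1/\varepsilon^2)$, the running time no longer depends on $\varepsilon$, alternative shapes are allowed, and the list need not be known in advance. For all sufficiently large $b$, every online algorithm loses a fraction $\Omega(1/\sqrt b)$ on some list (Theorem 14). Hence, for each fixed $r$, the optimal competitive ratio is $1-\Theta(1/\sqrt b)$. We do not claim that the constant or the dependence on $r$ is optimal.

The algorithm works in phases. In each phase it solves a linear program on a sample and turns the solution into fixed *slots*, in which rectangles are later stacked. The proof has three main steps. Write $H$ for the height allotted to a phase.

1. Slots of total width $O(\sqrt H)$ can hold any fractional packing of height $H$, up to area $O(\sqrt H)$. This uses a recursive form of the linear grouping of [Fernandez de la Vega and Lueker, 1981].
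2. Slots built for one sample serve a fresh sample almost equally well, whatever the weights.
3. The slots can be filled online, although a single slot may have tiny capacity.

Planning on earlier arrivals in geometrically growing phases follows [Agrawal et al., 2014; Liu and Li, 2021]. Re-solving a scaled program at each arrival, and analyzing this backwards in time, follows [Kesselheim et al., 2014].

**Applications.** Fishkin et al. apply their theorem to placing advertisements on $k$ identical pages, and obtain an offline $(2+\varepsilon)$-approximation. When $k/r$ is large enough, Theorem 15 gives the factor $1.692$ for advertisements that arrive in random order and offer up to $r$ formats each.

**Last notes.** Section 1 contains notation and tools, and Section 2 constructs the slots. Section 3 transforms an optimal solution step by step into an online one. Section 4 states the algorithm and the matching bound. Section 5 treats $k$ bins.

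## 1. Preliminaries

We write $x_+=\max\{x,0\}$, and call $\rho_R=w_R/h_R$ the *density* of $R$. Rectangles of different requests are regarded as distinct. Randomized algorithms may draw from finite distributions with rational probabilities.

If $n\le b$, we stack a heaviest rectangle of every request. If $b\le600^2r$, our guarantee is vacuous. We therefore assume $n>b>600^2r$ up to and including the proof of Theorem 13.

### 1.1 Fractional packings

A *configuration* is a multiset $C$ of rectangles of total width at most 1, viewed as a vector of multiplicities $C_R$. A *load* is a nonnegative vector $z=(z_R)$. Its *area* is $\sum a_Rz_R$, its *weight* is $w(z)=\sum\rho_Rz_R$, and its *fractional height* is
$$F(z)=\min\Bigl\{\sum_Cy_C:\ \sum_Cy_CC=z,\ y\ge0\Bigr\}.$$
The function $F$ is subadditive and positively homogeneous. It does not increase when load is deleted or moved to a rectangle that is no wider. If $z$ is supported on rectangles of width at most $1/q$, where $q$ is a positive integer, then $F(z)\le\sum_Rz_R/q$.

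For a set $S$ of requests let
$$\mathrm{LP}(S,H)=\max\Bigl\{w(z):\ F(z)\le H,\ \sum_{R\in i}z_R/h_R\le1\text{ for all }i\in S\Bigr\},$$
where $z$ ranges over loads on the rectangles of $S$. Almost every horizontal cross-section of a packing is a configuration, so $\mathrm{OPT}\le\mathrm{LP}(L,b)$. Scaling a load down shows that $\mathrm{LP}(S,H)/H$ is nonincreasing in $H$.

The next lemma is a standard use of the ellipsoid method [Karmarkar and Karp, 1982; Fleischer et al., 2011].

**Lemma 1.** *In time polynomial in the input size and $1/\eta$, one can find a feasible load $z$ with $w(z)\ge(1-\eta)\mathrm{LP}(S,H)$, together with a representation $z=\sum y_CC$ with $\sum y_C\le H$.*

*Proof.* Write the program in the variables $y_C$. Its dual minimizes $H\lambda+\sum u_i$ over $\lambda,u\ge0$, subject to
$$\lambda\ge\sum_i\sum_{R\in i}C_R(w_R-u_i)/h_R\quad\text{for every }C.$$
An FPTAS for unbounded knapsack either finds a violated constraint or certifies that $(u,\lambda/(1-\eta/2))$ is feasible. Run the ellipsoid method with this oracle and binary search on the objective. This yields polynomially many configurations whose constraints force the dual value to be at least $(1-\eta)\mathrm{LP}(S,H)$. Solve the primal restricted to them. ∎

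### 1.2 Separating rectangles

We modify the input in two ways, both of which can be done online. First, every rectangle narrower than $1/n$ is widened to $1/n$. Second, let $N$ be the least power of 3 with $N\ge18n^3$. We insert $N-n$ empty requests at uniformly random positions. The resulting list $L^*$ again arrives in uniformly random order. Put
$$\Lambda=\frac{\mathrm{LP}(L,b)}{b+1}.$$

**Lemma 2.** *For $0<H\le b$ we have $\mathrm{LP}(L^*,H)\ge H\Lambda$.*

*Proof.* In a feasible solution each request carries load at most 1. So the load on the widened rectangles is at most $n$, and it has fractional height at most 1. Hence $\mathrm{LP}(L^*,b+1)\ge\mathrm{LP}(L,b)$. Now scale down. ∎

Let $J=\lfloor\log_2n\rfloor$. For $0\le j\le J$, *class $j$* consists of the widths in $(2^{-j-1},2^{-j}]$. Every rectangle of $L^*$ belongs to one of these classes. Sections 2 and 3 deal with $L^*$ only.

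### 1.3 Two maximal inequalities

The first inequality and its proof are known for negatively associated variables [Matuła, 1992].

**Lemma 3.** *Let $S$ be a uniformly random subset of fixed size, containing a fraction $q$ of a finite set. Let $1,\dots,p$ be distinct elements of that set, with values $v_1,\dots,v_p\in[0,1]$. Then*
$$D=\max_{0\le k\le p}\sum_{l\le k}(\mathbf 1[l\in S]-q)v_l$$
*satisfies $\mathbb E D^2\le q\sum_lv_l$.*

*Proof.* We may assume $0<q<1$. Put $X_l=(\mathbf 1[l\in S]-q)v_l$, $D_{p+1}=0$ and $D_l=(X_l+D_{l+1})_+$. Then $D=D_1$.

The variable $D_{l+1}$ is a nondecreasing function of the set $S\setminus\{l\}$. Given $l\in S$, this set is uniform of size $|S|-1$. Given $l\notin S$, it is uniform of size $|S|$. The former can be coupled inside the latter, so $\mathbb E[X_lD_{l+1}]\le0$. Thus $\mathbb ED_l^2\le qv_l+\mathbb ED_{l+1}^2$, and we sum over $l$. ∎

The second uses a supermartingale of the type introduced in [Azéma and Yor, 1979].

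**Lemma 4.** *Let $\kappa>0$, and let $0=X_0,X_1,\dots,X_p$ have independent bounded increments $\Delta$, each with $\mathbb Ee^{\Delta/\kappa}\le1$. Put $M_l=\max_{k\le l}X_k$. Then $\mathbb E\max\{X_p,\,M_p-\kappa\}\le0$.*

*Proof.* Let $\Psi_l=M_l-\kappa+\kappa e^{(X_l-M_l)/\kappa}$. Then $\Psi_0=0$ and $\Psi_l\ge\max\{X_l,M_l-\kappa\}$. Moreover,
$$\Psi_{l+1}\le M_l-\kappa+\kappa e^{(X_{l+1}-M_l)/\kappa}.$$
This is an equality if $X_{l+1}\le M_l$. Otherwise $\Psi_{l+1}=X_{l+1}$, and it follows from $e^x\ge1+x$. Hence $\Psi$ is a supermartingale. ∎

## 2. Slots

A *slot* is a rectangular region reserved for one vertical stack. Slots always have disjoint interiors. A slot is *compatible* with a rectangle if it is at least as wide and the two widths lie in the same class. To *assign* a load is to divide each $z_R$ among slots compatible with $R$.

Stacking whole rectangles may waste one unit of height in every slot. We must therefore keep the total width of the slots small.

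### 2.1 Recursive grouping

**Lemma 5.** *Let $z=\sum y_CC$ with $\sum y_C\le H$, and let $s\ge\max\{5,\sqrt H\}$ be an integer. In time polynomial in the input size, $n$ and $s$, one can find slots in $[0,1]\times[0,H]$ of total width at most $22s$, and assign part of $z$ to them, so that*

- *no slot receives more load than its height;*
- *the unassigned load has area at most $12s$.*

*Proof.* We proceed in rounds $j=0,\dots,J$. At the start of round $j$ we have *boxes*, whose interiors are disjoint from each other and from the slots already made. The boxes are divided into *types*, and the following invariants hold.

- The boxes of type $\tau$ have a common width $\omega_\tau\le2^{-j}$ and total height $h(\tau)>0$. Also $\sum_\tau h(\tau)\le3^jH$.
- Type $\tau$ owns a list of *rows* of total height $h(\tau)$. A row is a multiset of rectangles of total width at most $\omega_\tau$, together with a height. Rows have no position.
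- The rows carry exactly the load that has been neither assigned nor discarded.

Initially the only box is $[0,1]\times[0,H]$. Its rows are the configurations $C$ with heights $y_C$, padded with an empty row. A round has five steps.

*Splitting.* Order the rectangles of each row arbitrarily. Split the row into three *pieces*: the longest prefix of width at most $2^{-j-1}$, the next rectangle, and the rest. Pieces inherit the height of the row, and empty pieces are ignored. The third piece has width less than $2^{-j-1}$. Call a piece *wide* if its width exceeds $2^{-j-1}$, and *narrow* otherwise. A wide piece is a single rectangle of class $j$.

*Grouping.* Form one stack of all wide pieces and one of all narrow pieces, each in order of nonincreasing width. Cut both stacks into *groups* of height $d_j=(7/4)^js$, where the last group of a stack may be shorter. Subdivide rows horizontally so that every piece lies in one group. The number of groups is
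$$G_j\le3^{j+1}H/d_j+2.$$
For a group $\Gamma$, let $h(\Gamma)$ be its height and $\omega_\Gamma$ the least width of its pieces.

*Reducing the patterns.* The *pattern* of a row consists of its type $\tau$ and the multiset of groups that contain its pieces. The widths $\omega_\Gamma$ in a pattern sum to at most $\omega_\tau$. Let $\pi_\Gamma$ be the multiplicity of $\Gamma$ in pattern $\pi$, and $v_\pi$ the total height of the rows with pattern $\pi$. Then
$$\sum_{\pi\text{ of type }\tau}v_\pi=h(\tau)\quad\text{for all }\tau,\qquad\sum_\pi\pi_\Gamma v_\pi=h(\Gamma)\quad\text{for all }\Gamma.$$
Replace $v$ by a basic nonnegative solution of this system. Suppose it uses $p_\tau\ge1$ patterns of type $\tau$. Counting equations gives $\sum_\tau(p_\tau-1)\le G_j$.

*Cutting.* Regard the boxes of type $\tau$ as one column. With at most $p_\tau-1$ horizontal cuts, divide the column so that each pattern $\pi$ gets parts of total height $v_\pi$. Divide each part vertically into *cells*, with one cell of width $\omega_\Gamma$ for each occurrence of $\Gamma$ in its pattern. The cells of $\Gamma$ have total height $h(\Gamma)$.

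*Shifting.* Discard the load in the first group of each stack. Move every other group to the cells of the preceding group. Those cells are wide enough and have total height $d_j$. The cells of wide groups become slots of class $j$, and the load moved there is assigned to them. The cells of each narrow group become the boxes of a new type. Its rows are the pieces moved there, padded with an empty row. The new boxes have width at most $2^{-j-1}$ and total height at most $3^{j+1}H$, so the invariants hold again.

In round $J$ there are no narrow pieces, so afterwards all load has been assigned or discarded. The discarded area is at most
$$\sum_jd_j(2^{-j}+2^{-j-1})\le\tfrac32s\sum_{j\ge0}(7/8)^j=12s.$$
The bottom edge of every slot lies on the base of the strip or on a horizontal cut, and these edges do not overlap. Since $H/s\le s$, the total width of the slots is at most
$$1+\sum_j2^{-j}G_j\le1+3s\sum_{j\ge0}(6/7)^j+4=21s+5\le22s.$$

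In one round the number $x$ of rows, or of boxes, grows to at most $3x+4G_j$. There are at most $1+\log_2n$ rounds, so these numbers stay polynomial. Each linear system has coefficients in $\{0,1,2,3\}$ and adds polynomially many bits to a common denominator. ∎

### 2.2 Augmentation

The *capacity* $c(Q)$ of a slot $Q$ is its height minus 1. A slot is *open* while the rectangles in it have total height less than $c(Q)$, and *closed* afterwards. Every compatible rectangle fits on top of the stack in an open slot.

**Lemma 6.** *Under the assumptions and within the time bound of Lemma 5, one can find slots of positive capacity in $[0,1]\times[0,H+150s]$, of total width at most $100s$. They are divided into regular and reserve slots so that:*

1. *all of $z$ can be assigned to regular slots within their capacities;*
2. *for each $j$, this assignment leaves unused $s$ regular slots of width $2^{-j}$ and capacity 1;*
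3. *for each $j$, there are $s$ reserve slots of width $2^{-j}$ and capacity 1.*

We call this system of slots the *layout* of $z$.

*Proof.* Start from Lemma 5. Delete the slots of height at most 1, and reduce the load in each other slot to at most its capacity. This frees load of area at most $22s$. So the unassigned areas $A_j$ of the classes satisfy $\sum A_j\le34s$. The unassigned load of class $j$ is at most $2^{j+1}A_j$.

For each $j$, add $\lceil2^{j+1}A_j\rceil+s$ regular slots and $s$ reserve slots, all of width $2^{-j}$ and height 2. This gives the three properties. The new slots have total width at most $68s+2(1+2s)\le73s$. Put them on shelves in order of nonincreasing width. Their widths are powers of two, so all shelves but the last are full. The extra height is thus at most $146s$. ∎

## 3. Transformations of the optimal solution

This section describes one *phase*. Its parameters are an integer $m$ and a rational $H$ with
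$$3m\le N,\qquad400r\le H\le bm/N.$$
Put $s=\lceil\sqrt{rH}\rceil$ and $\gamma=\sqrt{r/H}$. Then
$$1/s\le r/s\le\gamma\le1/20,\qquad20\le s\le1.05\sqrt{rH}.\tag{1}$$

Let $S$ be the set of the first $m$ requests. By Lemma 1, the phase computes a feasible load $z$ with $w(z)\ge(1-1/s)\mathrm{LP}(S,H)$, and it builds the layout of $z$. It uses this layout for the requests that arrive at times $2m+1,\dots,3m$.

### 3.1 Restricting to a sample

**Lemma 7.** $\mathbb E\,\mathrm{LP}(S,H)\ge(1-6\gamma)H\Lambda$.

*Proof.* Let $q=m/N$, and let $z^*$ be optimal for $\mathrm{LP}(L^*,H/q)$. Then $F(qz^*)\le H$, and $q\,w(z^*)\ge H\Lambda$ by Lemma 2. Let $z^S$ be the restriction of $z^*$ to $S$, and put $\theta=H/\max\{H,F(z^S)\}$. The load $\theta z^S$ is feasible for $\mathrm{LP}(S,H)$. It therefore suffices to prove $\mathbb E[\theta\mid i\in S]\ge1-6\gamma$ for every request $i$.

Condition on $i\in S$. Then $S\setminus\{i\}$ is a uniform subset of the other requests, containing a fraction $q'\le q$ of them. Number the rectangles within each request. For each class $j$ and each $e\le r$, list by nonincreasing width the rectangles of class $j$ that have number $e$ in a request other than $i$. Let $D_{je}$ be the variable of Lemma 3 for this list, with fraction $q'$ and values $z^*_R$.

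The area of $z^*$ is at most $H/q$, so its load in class $j$ is at most $2^{j+1}H/q$. Lemma 3 and the Cauchy–Schwarz inequality give
$$\sum_e\mathbb ED_{je}\le\sqrt{2^{j+1}rH}.$$

In each list, set aside the first $D_{je}$ units of $z^S$, or all of it if there is less. On every prefix of the list, the remaining load is at most that of $qz^*$. Hence it arises from $qz^*$ by deleting load and moving load to rectangles that are no wider. Adding back the load set aside and the load of $i$, we get
$$F(z^S)\le H+X,\qquad X=1+\sum_{j,e}2^{-j}D_{je}.$$
Now $\mathbb EX\le1+\sqrt{2rH}/(1-2^{-1/2})\le6\sqrt{rH}$, and $\theta\ge1-X/H$. ∎

### 3.2 Replacing the sample

For a set $T$ of requests and $\alpha>0$, let $V(T,\alpha)$ be the value of the following program. It has a variable $x_{RQ}\ge0$ for each rectangle $R$ of $T$ and each compatible regular slot $Q$.
$$\max\sum_{R,Q}w_Rx_{RQ}\quad\text{subject to}\quad\sum_{R\in i}\sum_Qx_{RQ}\le1\ \ (i\in T),\qquad\sum_Rh_Rx_{RQ}\le\alpha\,c(Q)\ \ (Q\text{ regular}).\tag{2}$$

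We show by duality that the layout remains good for requests that played no part in building it. A *price function* is a map $f:(2^{-J-1},1]\to[0,\infty)$ that is nondecreasing within each class. Put
$$|f|=\sum_{j=0}^Jf(2^{-j}),\qquad g_R(f)=\bigl(w_R-h_Rf(a_R)\bigr)_+,\qquad g_i(f)=\max_{R\in i}g_R(f),$$
with $g_i=0$ for an empty request. Suprema below range over all price functions, a family that does not depend on the layout.

The next lemma bounds a Rademacher process with a negative offset, in the spirit of [Liang et al., 2015]. The first part of its proof is the contraction argument of [Maurer, 2016].

**Lemma 8.** *For a fixed set $I$ of requests and independent uniform signs $\xi_i\in\{-1,1\}$,*
$$\mathbb E\sup_f\Bigl[\sum_{i\in I}(\xi_i-r/s)\,g_i(f)-\tfrac s2|f|\Bigr]\le0.$$

*Proof.* Give each rectangle an independent uniform sign $\xi_R$, and put $Z_i(f)=\sum_{R\in i}\xi_Rg_R(f)$. Conditioning on one sign and using Jensen's inequality gives
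$$g_i(f)-g_i(f')\le\max_{R\in i}|g_R(f)-g_R(f')|\le\mathbb E\,|Z_i(f)-Z_i(f')|.$$
So for every function $A$ that is bounded above,
$$\begin{aligned}
\mathbb E\sup_f\,[A(f)+\xi_ig_i(f)]&=\tfrac12\sup_{f,f'}\,[A(f)+A(f')+g_i(f)-g_i(f')]\\
&\le\tfrac12\,\mathbb E\sup_{f,f'}\,\bigl[A(f)+A(f')+|Z_i(f)-Z_i(f')|\bigr]\\
&=\mathbb E\sup_f\,[A(f)+Z_i(f)].
\end{aligned}$$
In the last step, the absolute value can be dropped by symmetry in $f$ and $f'$, and $-Z_i$ has the same law as $Z_i$.

Apply this to one request after another, conditioning on the other signs. Since $rg_i\ge\sum_{R\in i}g_R$, the expectation in the lemma is at most
$$\mathbb E\sup_f\Bigl[\sum_R(\xi_R-1/s)\,g_R(f)-\tfrac s2|f|\Bigr].\tag{3}$$

Let $\bar\rho$ be an upper bound on the densities. Then
$$g_R(f)=\int_0^{\bar\rho}h_R\,\mathbf 1[f(a_R)\le\lambda<\rho_R]\,d\lambda,\qquad f(2^{-j})\ge\int_0^{\bar\rho}\mathbf 1[\lambda<f(2^{-j})]\,d\lambda.$$
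Fix $j$ and $\lambda$. List the rectangles of $I$ with class $j$ and density above $\lambda$ by nondecreasing width. Consider the walk with increments $(\xi_R-1/s)h_R$ along this list. Let $X^{j,\lambda}$ be its final value and $M^{j,\lambda}$ its maximum, including the initial value 0.

The listed rectangles with $f(a_R)\le\lambda$ form a prefix. This prefix is the whole list unless $\lambda<f(2^{-j})$. Hence, for every $f$, the bracket in (3) is at most
$$\sum_j\int_0^{\bar\rho}\max\{X^{j,\lambda},\,M^{j,\lambda}-s/2\}\,d\lambda.$$
By Lemma 4 with $\kappa=s/2$, each integrand has expectation at most 0. That lemma applies because, for $h\in[0,1]$,
$$\mathbb Ee^{2(\xi-1/s)h/s}=\cosh(2h/s)\,e^{-2h/s^2}\le e^{2(h^2-h)/s^2}\le1.\qquad∎$$

**Lemma 9.** *Let $T$ be a uniformly random $m$-subset of $L^*\setminus S$. Then $\mathbb E\,V(T,1)\ge(1-9\gamma)H\Lambda$, where the expectation is over $S$ and $T$.*

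*Proof.* Let $p_Q\ge0$ be optimal dual variables of the capacity constraints in (2). Let $f(a)$ be the least $p_Q$ over the regular slots compatible with width $a$. Such slots exist by property 2 of Lemma 6, and $f$ is a price function. Duality and properties 1 and 2 give
$$V(T,1)=\sum_Qc(Q)p_Q+\sum_{i\in T}g_i(f)\ge\sum_Rz_Rf(a_R)+s|f|+\sum_{i\in T}g_i(f).$$
Since $\sum_{R\in i}z_R/h_R\le1$ for all $i\in S$, we also have
$$w(z)\le\sum_Rz_Rf(a_R)+\sum_{i\in S}g_i(f).$$
With $\eta=r/s$, it follows that
$$(1-\eta)w(z)-(1+\eta)V(T,1)\le\sup_f\Bigl[(1-\eta)\sum_{i\in S}g_i(f)-(1+\eta)\sum_{i\in T}g_i(f)-s|f|\Bigr].\tag{4}$$

We may generate $(S,T)$ as follows. Draw distinct requests $i_1,i'_1,\dots,i_m,i'_m$ uniformly, and draw independent uniform signs $\xi_l$. If $\xi_l=1$, put $i_l$ in $S$ and $i'_l$ in $T$. Otherwise do the opposite. The right side of (4) is then at most
$$\sup_f\Bigl[\sum_l(\xi_l-\eta)g_{i_l}(f)-\tfrac s2|f|\Bigr]+\sup_f\Bigl[\sum_l(-\xi_l-\eta)g_{i'_l}(f)-\tfrac s2|f|\Bigr].$$
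Both terms have nonpositive expectation by Lemma 8. Hence $\mathbb EV(T,1)\ge(1-2\eta)\,\mathbb Ew(z)$. By (1) and Lemma 7, this is at least $(1-2\gamma)(1-\gamma)(1-6\gamma)H\Lambda\ge(1-9\gamma)H\Lambda$. ∎

### 3.3 Rounding

At a time $t$ with $2m<t\le3m$, let $T_t$ be the set of requests that arrived at times $m+1,\dots,t$, and put $u=t-m$. The phase computes an optimal solution $x$ for $V(T_t,u/m)$.

This solution must not depend on the arrival order within $T_t$. To ensure this, sort the requests by their data, run a deterministic algorithm, and average its result over identical requests.

The current request then *nominates* at most one pair $(R,Q)$, where $R$ is one of its rectangles. It chooses $(R,Q)$ with probability $x_{RQ}$, using fresh randomness.

**Lemma 10.** *Let $2m<t\le3m$.*

1. *The expected weight nominated at time $t$ is at least $(1-9\gamma)H\Lambda/m$.*
2. *Condition on the first $m$ arrivals, the set $T_t$, and any arrivals and nominations of the phase after time $t$. Then the expected height nominated for $Q$ at time $t$ is at most $c(Q)/m$.*

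*Proof.* Under the conditioning in part 2, the solution $x$ is fixed and the current request is uniform in $T_t$. The expected height nominated for $Q$ is thus at most $\frac1u\cdot\frac um c(Q)$, which proves part 2. Likewise, given the first $m$ arrivals and $T_t$, the expected nominated weight is $V(T_t,u/m)/u$.

Average optimal solutions for $V(T,1)$ over all $m$-subsets $T\subseteq T_t$, and multiply by $u/m$. Each request lies in a fraction $m/u$ of these subsets, so the result is feasible for $V(T_t,u/m)$. Hence $V(T_t,u/m)/u$ is at least the average of $V(T,1)/m$. Lemma 9 now gives part 1. ∎

### 3.4 Placing the rectangles

In each class, number the regular slots $Q_1,Q_2,\dots$ by nonincreasing width. A rectangle nominated for $Q_k$ tries $Q_k,Q_{k-1},\dots,Q_1$, and then the reserve slots of its class. All these slots are compatible with it. It is placed in the first one that is open. If none is open, the rectangle is *blocked* and its request is rejected.

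To bound the probability of blocking, we compare the nominations with independent random labels. A related device for matroids appears in [Bérczi et al., 2025].

**Lemma 11.** *Let $2m<t\le3m$ and $\delta=(3m-t+1)/m$. Condition on the first $m$ arrivals, the set $T_{t-1}$, and the request and nomination at time $t$. The nominated rectangle is blocked with probability at most $4e^{-\delta s/2}$.*

*Proof.* Consider only the class of the nominated rectangle. Write $c_k=c(Q_k)$, and let $Y_k$ be the total height nominated for $Q_k$ before time $t$. For a vector $y$ put
$$M(y)=\max_{p\ge0}\sum_{k\le p}(y_k-c_k),\qquad\Phi(y)=e^{\delta M(y)/2}.$$
The function $\Phi$ is positive, convex and nondecreasing in each coordinate.

Suppose that the rectangle is blocked. Then all reserve slots are closed. Let $p$ be maximal such that $Q_1,\dots,Q_p$ are closed. If $Q_{p+1}$ exists, it has always been open, so no rectangle has passed over it. Therefore all rectangles in $Q_1,\dots,Q_p$ and in the reserve slots were nominated for $Q_1,\dots,Q_p$. This gives $M(Y)\ge s$. By Markov's inequality, it suffices to show $\mathbb E\Phi(Y)\le4$.

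By (1), the layout has area at most $H+150s\le9H$. All slots are wider than $1/(2n)$, so
$$\sum_kc_k\le18nH\le HN/b\le m.$$
We may therefore define a random vector $U$ that equals the unit vector $e_k$ with probability $c_k/m$, and 0 with the remaining probability. Let $U_1,U_2,\dots$ be independent copies of $U$.

The phase has $\nu=t-1-2m=(1-\delta)m$ steps before time $t$. Reveal them from the last to the first. Each step contributes to $Y$ a vector $W$ that is either 0 or of the form $he_k$ with $h\le1$. By Lemma 10, the conditional mean of its $k$th coordinate is at most $c_k/m$. If $\Psi$ is convex and nondecreasing, then $\Psi(y+he_k)\le\Psi(y)+h(\Psi(y+e_k)-\Psi(y))$. So, conditionally on the steps already revealed,
$$\mathbb E\Psi(y+W)\le\Psi(y)+\sum_k\frac{c_k}m\bigl(\Psi(y+e_k)-\Psi(y)\bigr)=\mathbb E\Psi(y+U).$$
Apply this to the $l$th revealed step with $\Psi(y)=\mathbb E\Phi(y+U_{l+1}+\dots+U_\nu)$, for $l=1,\dots,\nu$. Chaining the inequalities gives
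$$\mathbb E\Phi(Y)\le\mathbb E\Phi(U_1+\dots+U_\nu).$$

We finish with the usual Poisson comparison [Mitzenmacher and Upfal, 2005]. Let $K$ be an independent Poisson variable with mean $\nu$, and put $P=U_1+\dots+U_K$. A Poisson variable with integer mean is at least its mean with probability at least $1/2$. As $\Phi$ is positive and nondecreasing, $\mathbb E\Phi(Y)\le2\,\mathbb E\Phi(P)$.

The coordinates $P_k$ are independent Poisson variables with means $(1-\delta)c_k$. Since $(1-\delta)e^\delta\le1$,
$$\mathbb Ee^{\delta(P_k-c_k)}=\exp\bigl(c_k((1-\delta)e^\delta-1)\bigr)\le1.$$
The maximal inequality for nonnegative supermartingales gives $\Pr[M(P)\ge x]\le e^{-\delta x}$ for $x\ge0$. Hence $\mathbb E\Phi(P)\le1+\int_1^\infty v^{-2}\,dv=2$. ∎

**Lemma 12.** *The phase packs expected weight at least $(H-17\sqrt{rH})\Lambda$.*

*Proof.* Let $\beta_t$ be the smaller of 1 and the bound in Lemma 11. That bound holds conditionally on the nomination at time $t$. So, by Lemma 10, time $t$ contributes at least $(1-\beta_t)(1-9\gamma)H\Lambda/m$. Moreover,
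$$\frac1m\sum_t\beta_t\le\frac4m\sum_{d\ge1}e^{-ds/(2m)}\le\frac8s\le8\gamma.$$
The total is therefore at least $(1-17\gamma)H\Lambda$. ∎

## 4. Overall algorithm

We cover almost all arrivals by phases whose lengths grow by a factor of $3/2$. Each phase has its own horizontal strip of the container.

**Online Rectangle Packing (ORP)**

*Input:* $n$, $r$, $b$, followed by the requests one at a time.

1. Widen the rectangles and insert empty requests as in Section 1.2.
2. Set $b'=b-504\lceil\sqrt{rb}\rceil$. For $\ell\ge0$, put $m_\ell=\frac N3(\frac23)^\ell$, $H_\ell=\frac{b'}3(\frac23)^\ell$ and $s_\ell=\lceil\sqrt{rH_\ell}\rceil$.
3. For each $\ell$ with $H_\ell\ge400r$, in decreasing order of $\ell$, run the phase with parameters $m_\ell$ and $H_\ell$:
   - (a) from the first $m_\ell$ requests, build a layout in a new strip of height $H_\ell+150s_\ell$;
   - (b) at times $2m_\ell+1,\dots,3m_\ell$, nominate as in Section 3.3 and place as in Section 3.4.
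4. Reject on arrival every request that is not placed.

**Theorem 13.** *Suppose that $n$ requests, each with at most $r$ rectangles of side lengths at most 1, arrive in uniformly random order, and that $n$, $r$ and $b$ are known. The randomized online algorithm ORP runs in time polynomial in the input size. It produces a packing in $[0,1]\times[0,b]$ of expected weight at least*
$$\bigl(1-600\sqrt{r/b}\,\bigr)_+\,\mathrm{LP}(L,b)\ \ge\ \bigl(1-600\sqrt{r/b}\,\bigr)\,\mathrm{OPT}.$$
*In particular, it is $(1-\varepsilon)$-competitive whenever $b\ge(600/\varepsilon)^2r$.*

*Proof.* The cases $n\le b$ and $b\le600^2r$ are handled as in Section 1. Otherwise $\sqrt{rb}>600r$ and $b'\ge b-505\sqrt{rb}>0$.

For a phase that is run we have $(3/2)^\ell\le b<n$, so $3^{\ell+1}\le3n^3\le N$. Thus $m_\ell$ is an integer. The assumptions of Section 3 hold because $H_\ell=b'm_\ell/N$. Since $3m_{\ell+1}=2m_\ell$, the phases serve disjoint time intervals. Each decision uses only requests that have already arrived.

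Summing over the phases that are run, and using (1), we get
$$\sum_\ell\sqrt{H_\ell}\le\frac{\sqrt{b/3}}{1-\sqrt{2/3}}\le3.2\sqrt b,\qquad\sum_\ell s_\ell\le3.36\sqrt{rb}.\tag{5}$$
The strips therefore have total height at most $b'+504\sqrt{rb}\le b$, so the packing is feasible.

The full series $\sum_{\ell\ge0}H_\ell$ equals $b'$. Its omitted terms sum to less than $1200r\le2\sqrt{rb}$. By Lemma 12 and (5), the expected weight is at least
$$\bigl(b'-2\sqrt{rb}-55\sqrt{rb}\bigr)\Lambda\ge\frac{b-562\sqrt{rb}}{b+1}\,\mathrm{LP}(L,b)\ge\bigl(1-600\sqrt{r/b}\,\bigr)\mathrm{LP}(L,b).$$

Finally, $N=O(n^3)$ and $s_\ell\le n$. The algorithm uses Lemmas 1 and 6 in $O(\log n)$ phases, and it solves at most $N$ programs of the form (2), each of polynomial size. ∎

*Remark.* When $r=1$ and the list is known in advance, no randomness is needed. For $n>b>600^2$, apply Lemmas 1 and 6 to all of $L^*$, with $s=\lceil\sqrt b\rceil$, $H=b-150s$ and $\eta=1/s$. This gives a fractional solution of a generalized assignment problem. The rounding of [Shmoys and Tardos, 1993] makes such a solution integral in polynomial time, loses no weight, and exceeds each capacity by at most the largest item size. Each slot has room for this excess. The packed weight is at least $(1-1/s)H\Lambda\ge(1-600/\sqrt b)\mathrm{OPT}$.

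The matching bound is that of the multiple-choice secretary problem [Kleinberg, 2005]. We include a proof for completeness.

**Theorem 14.** *There are constants $c,b_0>0$ with the following property. For every $b\ge b_0$ and every online algorithm that knows $n$, there is a list of weighted unit squares on which its expected weight in random order is at most $(1-c/\sqrt b)\mathrm{OPT}$.*

*Proof.* The container holds exactly $k=\lfloor b\rfloor$ unit squares. Draw $2k$ weights independently: 3 with probability $1/2$, 2 with probability $1/\sqrt k$, and 1 otherwise. Let $X_1,Y_1$ count the weights 3 and 2 in the first half, and let $X_2,Y_2$ count them in the second half. Consider the events
$$G:\ |X_1-k/2|\le\sqrt k\ \text{ and }\ \sqrt k/2\le Y_1\le2\sqrt k,$$
$$E_+:\ X_2\ge k/2+\sqrt k,\qquad E_-:\ X_2+Y_2\le k/2-3\sqrt k.$$
By Chebyshev's inequality and the central limit theorem, for large $k$ each has probability at least some constant $c_0>0$.

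Let $A$ be the number of squares of weight 2 accepted in the first half. On $G\cap E_+$ there are at least $k$ squares of weight 3, so the algorithm loses at least $A$ against OPT. On $G\cap E_-$ all squares of weights 2 and 3 fit, so it loses at least $Y_1-A$. The events $E_+$ and $E_-$ are disjoint, and they are independent of the first half and of the decisions made in it. The expected loss is thus at least $c_0\,\mathbb E[\mathbf 1_GY_1]\ge c_0^2\sqrt k/2$.

Given the multiset of weights, their order is uniform. Hence some fixed list has at least this expected loss. Since $\mathrm{OPT}\le3k$, we may take $c=c_0^2/6$. ∎

## 5. Packing into $k$ rectangular bins

Now the container is replaced by $k$ identical bins, each large enough for any single rectangle. After scaling, the bins are unit squares. Let $\mathrm{OPT}_k$ be the optimal weight.

We combine ORP with the harmonic rounding that [Caprara, 2008] used for two-dimensional bin packing. We need the following bound from [Lee and Lee, 1985]: if positive numbers $h_i$ sum to at most 1, then $\sum_i1/\lfloor1/h_i\rfloor\le\Pi_\infty=1.6910\ldots$

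We may assume $n>k$, since otherwise every request gets its own bin. We may also assume that $k/r$ exceeds a large constant, since otherwise the bound below is vacuous.

**Algorithm Online $k$-Bins**

1. Put $M=\lceil(k/r)^{1/4}\rceil$. Round each height $h>1/M$ to $\hat h=1/q$, where $q=\lfloor1/h\rfloor$, and call $q$ its *kind*. Round each height $h\le1/M$ to $\hat h=hM/(M-1)$, and give it kind $M$. Call the rounded list $\hat L$.
2. Stack $b=k-\lceil672(M+2)\sqrt{rk}\rceil-1$ bins to form a container. Simulate ORP on $\hat L$ in this container.
3. When a slot is created, give it as *cells* those of its intersections with bins that have height 1. Give it $M+2$ more cells of the same width and height 1, placed side by side in the remaining bins by Next Fit.
4. When ORP puts a rectangle into a slot, stack the original rectangle in the current cell of that slot for its kind. If there is no such cell or the rectangle does not fit, start a new cell.

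**Theorem 15.** *Suppose that $n$ requests, each with at most $r$ rectangles that fit in a bin, arrive in uniformly random order, and that $n$, $r$ and $k$ are known. Online $k$-Bins runs in polynomial time and packs expected weight at least*
$$\bigl(1-O((r/k)^{1/4})\bigr)\,\mathrm{OPT}_k/\Pi_\infty.$$

*Proof.* A finished cell of kind $q<M$ contains $q$ rectangles. A finished cell of kind $M$ contains original height more than $1-1/M$. In both cases its rounded content is at least 1. Hence a slot of height $y$ needs at most $y+M$ cells. It contains at least $y-2$ cells and receives $M+2$ more, which is enough.

By Lemma 6 and (5), the additional cells have total width at most $336(M+2)\sqrt{rk}$. Next Fit uses at most twice this many bins, plus one. So the packing is feasible.

Now consider one bin of an optimal solution. Say that $R$ precedes $R'$ if their horizontal projections share an interior point and $R$ lies below $R'$. A chain in this relation has original height at most 1. Its rounded height is therefore at most $\Pi=\Pi_\infty M/(M-1)$. Keep all horizontal positions, and put the bottom of each rounded rectangle at the largest rounded height of a chain that precedes it. This packs the rounded contents of the bin into a $1\times\Pi$ rectangle.

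It follows that $\mathrm{LP}(\hat L,\Pi k)\ge\mathrm{OPT}_k$, and so $\mathrm{LP}(\hat L,b)\ge\frac b{\Pi k}\mathrm{OPT}_k$. By Theorem 13, the expected weight is at least
$$\bigl(1-600\sqrt{r/b}\,\bigr)\cdot\frac bk\cdot\Bigl(1-\frac1M\Bigr)\cdot\frac{\mathrm{OPT}_k}{\Pi_\infty}.$$
Each of the first three factors is $1-O((r/k)^{1/4})$. ∎
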